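# THE EFFECT OF EXACT DATA ENTRIES ON COMPONENTWISE CONDITION NUMBERS AND BACKWARD ERRORS OF LINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider real linear least squares problems of size $m\times n$, $m>n$, under componentwise relative perturbations, and we determine how much the conditioning can improve when a nonempty set $F$ of entries of $[A,b]$ is known exactly. If $F$ lies in one column and $A$ has full rank, the mixed and componentwise condition numbers of any linear functional of the solution decrease by a factor of at most $2\min\{|F|,n+1,3\}\le 6$. This constant is optimal for each such $F$. For every other $F$, there are data and a functional whose condition number drops from a positive value to zero. We also show, with no assumption on the rank or on the size of the perturbation, that the same optimal constants govern the componentwise backward error measured in the logarithmic relative metric.

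**Keywords:** linear least squares, componentwise perturbations, condition number, backward error, adjoint operator, exact entries.

**AMS Subject Classification (2020):** 65F35, 65F20.

## 1. Introduction.

A componentwise condition number describes how a solution responds when each entry of the data is allowed a small relative error. In the linear least squares problem (LLSP) $\min_x\|Ax-b\|_2$, some entries often carry no error at all. This is the case for the column of ones in a regression with an intercept, or for a right-hand side made of prescribed values. We may then ask whether the usual condition number is too pessimistic. We may also ask whether a backward error remains meaningful if it has been obtained by perturbing entries known to be exact.

For a square linear system, the answer is classical. Since $|b|\le|A||x|$, keeping $b$ exact changes the componentwise condition number by a factor of at most 2 (see [15] and [12, Chapter 7]). More generally, the error in one entry of each equation can be removed by rescaling that equation. This argument does not apply to the LLSP, whose solution changes when an equation is rescaled.

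For normwise perturbations of the LLSP, the respective roles of $A$ and $b$ are well understood. The formulas in [9, Section 3.2] imply that, in the spectral norm, the relative condition number of $x$ with respect to $b$ does not exceed the one with respect to $A$. Normwise backward errors, with or without a perturbation of $b$, are studied in [10, 16].

For componentwise perturbations, the analysis of the augmented system in [1, 4] leads to the first order bound
$$|(A^TA)^{-1}||A|^T|r|+|A^\dagger||A||x|+|A^\dagger||b|,\qquad r=b-Ax,$$
in which the last term is at most the sum of the other two. However, these two terms only bound the sensitivity to $A$ from above, because the corresponding parts of the derivative can cancel. Exact expressions, which retain this cancellation, were obtained by Cucker, Diao and Wei [6] for $x$. Baboulin and Gratton [3] obtained them for a linear functional $L^Tx$ using the adjoint technique of [8], and their method is extended to weighted problems in [7]. Formulas for structured perturbations can be found in [5, 11], and it is known from [14] that a structure can reduce a componentwise condition number by an arbitrarily large factor. We are not aware of any result bounding the reduction due to exact entries in an LLSP, even when these entries are those of $b$.

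In this paper we determine the largest possible reduction for every nonempty set $F$ of exact positions, for real full rank problems with $m>n$. It is finite if and only if $F$ lies in a single column of $[A,b]$, and it then equals
$$\mu=2\min\{|F|,\;n+1,\;3\}.\tag{1}$$
In particular, for $n\ge2$, the factor 2 of linear systems becomes 6 for an exact right-hand side or an exact column of $A$, whatever the dimensions, the residual and the conditioning.

Our starting point is that the formula of [3] is available for all linear functionals. An inequality between condition numbers that holds for every functional is, by duality, an inclusion between sets of first order perturbations. We integrate this inclusion and prove that a relative perturbation of one column that preserves signs, however large, can be transferred to the other columns without changing the solution. It follows that (1) is also the optimal factor for the componentwise backward error in the logarithmic metric of [13].

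## 2. Comparing the influence of the data entries by duality.

### 2.1. Preliminary results on the adjoint of the normal equations.

Throughout Section 2, $C=[A,b]=(c_{ij})$ is any real $m\times(n+1)$ matrix and $x,y$ are any vectors of $\mathbb R^n$. We do not assume that $A$ has full rank or that $x$ solves the LLSP. We set
$$r=b-Ax,\qquad z=Ay,\qquad \rho=A^Tr,\qquad \eta=\sum_{j=1}^n|\rho_jy_j|,$$
so that $\eta=0$ when $x$ is a least squares solution. Absolute values and inequalities between arrays are componentwise, $\circ$ is the entrywise product, and $t_+=\max\{t,0\}$.

**Definition 1.** With the convention $x_{n+1}=-1$ and $y_{n+1}=0$, we denote by $H(C,x,y)$ the $m\times(n+1)$ matrix with entries
$$h_{ij}=c_{ij}(r_iy_j-z_ix_j).$$

For fixed $x$, let $\Phi(C)=A^T(b-Ax)$. We have $y^T\Phi'(C).[\Delta A,\Delta b]=r^T\Delta A\,y+z^T(\Delta b-\Delta A\,x)$, and therefore
$$y^T\Phi'(C).(C\circ U)=\sum_{i,j}h_{ij}u_{ij}\tag{2}$$
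for every $U=(u_{ij})$. Thus $y\mapsto H(C,x,y)$ is the adjoint of the derivative of $\Phi$ with respect to relative perturbations. Since $\sum_{j=1}^{n+1}c_{ij}y_j=z_i$ and $\sum_{j=1}^{n+1}c_{ij}x_j=-r_i$, we also have
$$\sum_jh_{ij}=2r_iz_i,\qquad \Big|\sum_{i,j}h_{ij}\Big|=2|r^Tz|=2|\rho^Ty|\le2\eta.\tag{3}$$

We say that $(C,x,y)$ is *generic* if all the numbers $x_j$, $r_i$ and $r_iy_j-z_ix_j$ ($i\le m$, $j\le n+1$) are nonzero. These numbers are polynomials in $(C,x,y)$, and none of them vanishes when $b=0$ and all the entries of $A$, $x$, $y$ equal 1. Hence generic triples are dense. For a generic triple we define
$$s_i=z_i/r_i,\qquad t_j=y_j/x_j.$$
Then $s_i\ne t_j$ for all $i,j$, and in particular $s_i\neq t_{n+1}=0$. The $i$th row sum of $H$ is $2r_i^2s_i$. We write $\psi[s,t]=(\psi(t)-\psi(s))/(t-s)$ for the divided difference of a function $\psi$.

**Proposition 1.** *Let $(C,x,y)$ be generic and let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\psi(0)=0$. Then*
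$$\Big|\sum_{i,j}\psi[s_i,t_j]\,h_{ij}-\sum_ir_i^2\psi(s_i)\Big|\le\eta.$$

*Proof:* We have $h_{ij}=c_{ij}r_ix_j(t_j-s_i)$ and $\psi(t_{n+1})=0$, so that
$$\sum_{i,j}\psi[s_i,t_j]h_{ij}=\sum_{i,j}c_{ij}r_ix_j\big(\psi(t_j)-\psi(s_i)\big)=\sum_{j=1}^n\rho_jx_j\psi(t_j)+\sum_ir_i^2\psi(s_i).$$
The result follows from $|x_j\psi(t_j)|\le|x_jt_j|=|y_j|$. ∎

### 2.2. An inequality for the entries of one column.

By choosing $\psi$ suitably, we can bound the entries of one column of $H$ in terms of the remaining entries. The term $\eta$ will be needed in Section 2.3.

**Theorem 1.** *Let $F$ be a nonempty set of positions contained in one column, and let $\mu$ be given by (1). For all $C$, $x$, $y$,*
$$\sum_{(i,j)\in F}|h_{ij}|\le(\mu-1)\sum_{(i,j)\notin F}|h_{ij}|+6\eta.\tag{4}$$

*Proof:* Let $p$ be the column that contains $F$. We denote by $S$ and $R$ the sums on the left and on the right of (4), and we set $R_p=\sum_i\sum_{j\ne p}|h_{ij}|\le R$. By continuity we may assume that $(C,x,y)$ is generic. Replacing $y$ by $-y$ if necessary, we may also assume that $\tau=t_p\ge0$. We prove the inequality with the coefficient 5 in general, with 3 when $n=1$ or $|F|=2$, and with 1 when $|F|=1$.

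**(a) The general case.** Let $\varphi(t)=t/(\tau+t)$ for $t>0$ and $\varphi(t)=0$ for $t\le0$, and let $\psi(t)=(\tau-t)\varphi(t)$. The function $\psi$ is continuous and vanishes for $t\le0$. For $t>0$ its derivative is $2\tau^2/(\tau+t)^2-1\in[-1,1]$, so Proposition 1 applies. For $s\ne t$ we set
$$w(s,t)=\psi[s,t]+\varphi(s)=(\tau-t)\,\varphi[s,t].$$
Then $w(s,\tau)=0$, and $w(s,t)=0$ if $s,t\le0$. In the other cases,
$$|w(s,t)|=\begin{cases}\dfrac{\tau}{\tau+s}\cdot\dfrac{|\tau-t|}{\tau+t}&\text{if }s>0,\ t>0,\\[2ex]\dfrac{s(\tau+|t|)}{(\tau+s)(s+|t|)}&\text{if }s>0\ge t,\\[2ex]\dfrac{t}{t+|s|}\cdot\dfrac{|\tau-t|}{\tau+t}&\text{if }t>0\ge s,\end{cases}$$
which shows that $|w|\le1$. Moreover $\psi(s)+2s\varphi(s)=s_+$. Using Proposition 1 and the row sums of $H$, we get
$$\sum_i(r_iz_i)_+=\sum_ir_i^2\big(\psi(s_i)+2s_i\varphi(s_i)\big)\le\sum_{i,j}w(s_i,t_j)h_{ij}+\eta\le R_p+\eta.$$
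Hence $\sum_i|r_iz_i|=2\sum_i(r_iz_i)_+-r^Tz\le2R_p+3\eta$. Since $h_{ip}=2r_iz_i-\sum_{j\ne p}h_{ij}$, we conclude that
$$S\le\sum_i|h_{ip}|\le2(2R_p+3\eta)+R_p\le5R+6\eta.$$

**(b) The case $|F|=1$.** The second relation in (3) gives $S\le R+2\eta$.

**(c) The case $n=1$.** Let $q$ be the other column. The numbers $h_{i2}-h_{i1}=2c_{i1}^2x_1y_1$ are all nonnegative or all nonpositive. By (3),
$$\sum_i|h_{ip}-h_{iq}|=\Big|\sum_i(h_{ip}+h_{iq})-2\sum_ih_{iq}\Big|\le2\eta+2R_p,$$
and thus $S\le3R+2\eta$.

**(d) The case $|F|=2$.** We number the rows so that $F=\{(1,p),(2,p)\}$ and $h_{1p}\ge h_{2p}$. By (3) we have $|h_{1p}+h_{2p}|\le R+2\eta$, which gives the result unless $h_{1p}>0>h_{2p}$. In that situation
$$S=2\min\{h_{1p},|h_{2p}|\}+|h_{1p}+h_{2p}|,$$
so the required bound $S\le3R+6\eta$ holds as soon as
$$\min\{h_{1p},|h_{2p}|\}\le R+2\eta.\tag{5}$$
If $s_1<0$, the first row sum of $H$ is negative and $h_{1p}\le R$. If $s_2>0$, we have similarly $|h_{2p}|\le R$. It remains to consider $s_1>0>s_2$.

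For $\psi$ as in Proposition 1, we now set $w_{ij}=\psi[0,s_i]-2\psi[s_i,t_j]$. Since $\psi[0,s_i]\sum_jh_{ij}=2r_i^2\psi(s_i)$, we have
$$\sum_{i,j}w_{ij}h_{ij}\le2\eta,\qquad|w_{ij}|\le3.\tag{6}$$
Recall that $s_1\neq\tau$. We distinguish three possibilities.

- If $s_1>\tau$, we take $\psi(t)=\tau-|t-\tau|$. Then $w_{1p}=\psi[0,s_1]+2\ge1$ and $w_{2p}=-1$, so (6) gives $S\le3R+2\eta$.

- If $|s_2|\le s_1<\tau$, we take $\psi(t)=\min\{|t|,s_1\}$. Then $w_{1p}=1$ and $w_{2p}=-1-2(s_1-|s_2|)/(\tau+|s_2|)\le-1$, so again $S\le3R+2\eta$.

- If $s_1<\tau$ and $s_1<|s_2|$, we take $\psi(t)=\min\{t_+,s_1\}$, so that $w_{1p}=1$. This function is nondecreasing, zero on $(-\infty,0]$ and concave on $[0,\infty)$. For a row with $s_i>0$, we therefore have $0\le\psi[s_i,t_j]\le\psi[0,s_i]\le1$, and then $|w_{ij}|\le1$. For a row with $s_i<0$, we have
$$-\frac{2s_1}{s_1+|s_i|}\le w_{ij}\le0.$$
In particular $-1\le w_{2j}\le0$ and $w_{2p}h_{2p}\ge0$. In each row $i\ge3$ with $s_i<0$, we add 1 to all the $w_{ij}$. This does not increase the sum in (6), because these rows of $H$ have negative sums. All the coefficients now lie in $[-1,1]$, and we obtain $h_{1p}-R\le2\eta$, which implies (5). ∎

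### 2.3. Application to finite perturbations.

For $U=(u_{ij})$, we denote by $C_U$ the matrix with entries $c_{ij}e^{u_{ij}}$. The next theorem states that a prescribed rescaling of the entries in $F$ can be compensated exactly by rescaling the other entries. Its proof combines a separation argument with the Euler polygon construction, which is standard for differential inclusions [2].

**Theorem 2.** *Let $F$ be a nonempty set of positions contained in one column, and let $C$ and $x$ be arbitrary. Let real numbers $\sigma_{ij}$ with $|\sigma_{ij}|\le\delta$ be given for $(i,j)\in F$. Then there exist a matrix $U$ satisfying*
$$u_{ij}=\sigma_{ij}\ \text{ for }(i,j)\in F,\qquad|u_{ij}|\le(\mu-1)\delta\ \text{ for }(i,j)\notin F,\tag{7}$$
*and a diagonal matrix $D$ with positive diagonal entries such that $\Phi(C_U)=D\,\Phi(C)$. In particular, if $x$ is a least squares solution for $C$, then it is one for $C_U$.*

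*Proof:* Let $\mathcal U$ be the compact convex set defined by (7), and let $f(U)=\Phi(C_U)$. We first show that, for every matrix $U$, there exists $Z\in\mathcal U$ such that
$$|f'(U).Z|\le6\delta\,|f(U)|.\tag{8}$$
Otherwise, the compact convex sets $f'(U).\mathcal U$ and $\{v:|v|\le6\delta|f(U)|\}$ are disjoint, and they are strictly separated by some $y\in\mathbb R^n$. Let $H$ and $\eta$ be associated with $(C_U,x,y)$. Since $f'(U).Z=\Phi'(C_U).(C_U\circ Z)$, Equation (2) gives
$$6\delta\eta<\min_{Z\in\mathcal U}y^Tf'(U).Z=\sum_{(i,j)\in F}\sigma_{ij}h_{ij}-(\mu-1)\delta\sum_{(i,j)\notin F}|h_{ij}|.$$
By Theorem 1, the right-hand side is at most $6\delta\eta$, which is a contradiction.

Now let $N>6\delta$ be an integer. We set $U_0=0$ and $U_{l+1}=U_l+Z_l/N$ for $0\le l<N$, where $Z_l\in\mathcal U$ satisfies (8) at $U_l$. By convexity, $U_N\in\mathcal U$. All the entries of the $U_l$ and $Z_l$ are bounded in absolute value by $(\mu-1)\delta$, and $f$ is smooth. Taylor's formula and (8) then give
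$$f(U_{l+1})=(I+\Lambda_l/N)f(U_l)+\xi_l,\qquad\|\xi_l\|_\infty\le M/N^2,$$
where $\Lambda_l$ is diagonal with entries in $[-6\delta,6\delta]$ and $M$ does not depend on $l$ or $N$. Consequently
$$\|f(U_N)-D_Nf(0)\|_\infty\le e^{6\delta}M/N,\qquad D_N=\prod_{l=0}^{N-1}(I+\Lambda_l/N),$$
and the diagonal entries of $D_N$ lie in $[(1-6\delta/N)^N,e^{6\delta}]$. As $N\to\infty$, a subsequence of the pairs $(U_N,D_N)$ converges to some $(U,D)$. We have $U\in\mathcal U$ and $f(U)=Df(0)$, and the diagonal entries of $D$ lie in $[e^{-6\delta},e^{6\delta}]$. ∎

## 3. Condition numbers and backward errors for an LLSP with exact entries.

### 3.1. Conditioning with exact entries.

We suppose here that $A$ has full column rank and that $x=A^\dagger b$. Let $g(C)=L^TA^\dagger b$, where $L$ is a fixed $n\times k$ matrix. The space $\mathbb R^k$ is equipped with any norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. For a set $F$ of positions, the condition number of $L^Tx$ with exact entries in $F$ is
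$$K_F(L,A,b)=\max\big\{\|g'(C).\Delta C\|:\ |\Delta C|\le|C|,\ \Delta c_{ij}=0\text{ for }(i,j)\in F\big\}.$$
The quantity $K=K_\emptyset$ is the one studied in [3]. The infinity norm and the Euclidean norm give mixed condition numbers, and the infinity norm scaled by the components of $L^Tx$ gives the componentwise condition number. The following proposition is the dual formula of [3, Section 3.4], with the terms in $F$ removed.

**Proposition 2.** *We have*
$$K_F(L,A,b)=\max_{\|v\|_*=1}\sum_{(i,j)\notin F}|h_{ij}|,\qquad\text{where }H=H\big(C,x,(A^TA)^{-1}Lv\big).$$

*Proof:* Differentiating the normal equations gives $g'(C)=L^T(A^TA)^{-1}\Phi'(C)$. By (2), $v^Tg'(C).(C\circ U)=\sum_{i,j}h_{ij}u_{ij}$. It remains to maximize over $\|v\|_*=1$ and over the matrices $U$ that vanish on $F$ and satisfy $|u_{ij}|\le1$. ∎

### 3.2. Some extremal problems.

We list the problems that will give our lower bounds. In each of them $A$ has full column rank, $x$ is the vector of ones, and the displayed residual satisfies $A^Tr=0$. We take for $L$ the single column $A^TAy$. By Proposition 2, $K$ is then the sum of all the $|h_{ij}|$, and $K_F$ is the sum of those outside $F$. The parameters are $0<\epsilon<1$, $\alpha=1-\epsilon^2$, $\beta=1+\epsilon^2$ and $\nu>0$.

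**(P1)** With $r=0$ and $y=1$,
$$C=\begin{pmatrix}1&1\end{pmatrix},\qquad H=\begin{pmatrix}-1&1\end{pmatrix}.$$

**(P2)** With $r=(-1/\epsilon,1)^T$ and $y=1$ (the value $\epsilon=1$ is also allowed here),
$$C=\begin{pmatrix}\epsilon&-\alpha/\epsilon\\1&2\end{pmatrix},\qquad H=\begin{pmatrix}-\beta&-\alpha\\0&2\end{pmatrix}.$$

**(P3)** With $r=(1/\epsilon,-1)^T$ and $y=1$,
$$C=\begin{pmatrix}\epsilon&\beta/\epsilon\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}\alpha&\beta\\-2&0\end{pmatrix}.$$

**(P4)** With $r=(\nu,-1,1)^T$ and $y=(1,-\nu^2-1)^T$,
$$C=\begin{pmatrix}\nu&0&2\nu\\\nu^2&1&\nu^2\\0&1&2\end{pmatrix},\qquad H=\begin{pmatrix}0&0&2\nu^2\\0&\nu^2+2&-\nu^2\\0&0&-2\nu^2-2\end{pmatrix}.$$

**(P5)** With $r=\alpha(1,\beta,-\epsilon)^T$ and $y=(1,\epsilon^2)^T$,
$$C=\begin{pmatrix}2\epsilon^2&-\beta&0\\-\epsilon^2&1&\alpha(1+\beta)\\\epsilon\alpha&0&0\end{pmatrix},\qquad H=\epsilon^2\alpha\begin{pmatrix}2\alpha&0&0\\-\beta&\beta&0\\-2\alpha&0&0\end{pmatrix}.$$

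**(P6)** With $r=0$ and $y=(1,0)^T$,
$$C=\begin{pmatrix}1&-1&0\\0&1&1\end{pmatrix},\qquad H=\begin{pmatrix}-1&1&0\\0&0&0\end{pmatrix}.$$

**(P7)** With $r=(-1,1,2)^T$ and $y=(1,0)^T$,
$$C=\begin{pmatrix}1&0&0\\1&-2&0\\0&1&3\end{pmatrix},\qquad H=\begin{pmatrix}-2&0&0\\0&2&0\\0&0&0\end{pmatrix}.$$

In each case $A$ has size $m'\times n'$ with $m'\le n'+1$, so the problem can be embedded in any dimensions $m>n\ge n'$. To do so, we replace $A$ by $\operatorname{diag}(A,I_{n-n'})$, append zero rows, and complete $b$, $x$ and $y$ with zeros. This only adds zero entries to $H$. We may then permute the rows of $C$ and the columns of $A$, which permutes $H$ in the same way.

### 3.3. Comparison of the condition numbers.

We can now answer the question raised in the introduction for every set of exact positions.

**Theorem 3.** *Let $m>n\ge1$ and let $F$ be a nonempty set of positions of an $m\times(n+1)$ matrix.*

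*(i) If $F$ is contained in one column, then for every $A$ of full column rank, every $b$, every $L$ and every norm on the solution space,*
$$K_F(L,A,b)\le K(L,A,b)\le2\min\{|F|,n+1,3\}\;K_F(L,A,b).$$
*For each such $m$, $n$ and $F$, the constant cannot be reduced.*

*(ii) If $F$ is not contained in one column, there exist $A$ of full column rank, $b$ and $L\in\mathbb R^n$ such that $K_F(L,A,b)=0<K(L,A,b)$.*

*Proof:* (i) The first inequality is clear. Since $A^Tr=0$, we have $\eta=0$ for every $y$, and Theorem 1 gives $\sum_{i,j}|h_{ij}|\le\mu\sum_{(i,j)\notin F}|h_{ij}|$. The second inequality then follows from Proposition 2.

For optimality, we select a problem from the following table, whose last column gives $K/K_F$ when the corresponding column of that problem is exact.

| $\mu$ | Location of $F$ | Problem | Exact column | Ratio |
|---|---|---|---|---|
| 2 | $A$ or $b$ | (P1) | first or last | $2$ |
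| 4 | $b$ | (P2) | last | $4/\beta$ |
| 4 | $A$ | (P3) | first | $4/\beta$ |
| 6 | $b$ | (P4) | last | $(6\nu^2+4)/(\nu^2+2)$ |
| 6 | $A$ | (P5) | first | $2+4\alpha/\beta$ |

The selected problem has $\mu/2\le|F|$ rows and at most $n$ unknowns, since $\mu=6$ requires $n\geq2$. We can therefore embed it so that its exact column occupies positions of $F$. The ratio tends to $\mu$ as $\epsilon\to0$ or $\nu\to\infty$.

(ii) We choose two positions of $F$ in different columns. If one of them is in $b$, we use (P1) when they are in the same row, and (P2) with $\epsilon=1$ otherwise. If both are in $A$, then $n\ge2$, and we use (P6) when they are in the same row, and (P7) otherwise. In each case $H$ has exactly two nonzero entries, and the embedding can place them at the chosen positions. Then $K_F=0<K$. ∎

The case where $F$ is the last column gives a relation between the two terms of the formula
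$$K_\infty(L,A,b)=\big\||V|\operatorname{vec}(|A|)+|L^TA^\dagger||b|\big\|_\infty,\qquad V=\big(L^T(A^TA)^{-1}\big)\otimes r^T-x^T\otimes(L^TA^\dagger),$$
established in [3, Section 3.5.1] for the infinity norm.

**Corollary 1.** *If $A$ has full column rank and $m>n$, then*
$$|L^TA^\dagger||b|\le5\,|V|\operatorname{vec}(|A|).$$
*The constant 5 cannot be reduced, even for $L=I$, $m=3$ and $n=2$.*

*Proof:* For a single column $L$ and $F$ the last column of $C$, we have $K_F=|V|\operatorname{vec}(|A|)$ and $K-K_F=|L^TA^\dagger||b|$. The inequality follows by applying Theorem 3 to each column of $L$. For the data of (P4) with $L=I$, a direct computation gives
$$|V|\operatorname{vec}(|A|)=\begin{pmatrix}1\\1\end{pmatrix},\qquad|A^\dagger||b|=\frac1{\nu^2+2}\begin{pmatrix}\nu^2+6\\5\nu^2+2\end{pmatrix},$$
and we let $\nu\to\infty$. ∎

In this example $x=(1,1)^T$. The componentwise condition number of the whole solution is thus equal to 1 when $b$ is exact, and it tends to 6 when $b$ is also perturbed.

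**Remark 1.** When $r=0$, and in particular for a square system, every row sum of $H$ is zero. Then $K\le2K_F$ whenever $F$ has at most one position in each row. Theorem 3 shows that this condition is no longer sufficient for a uniform bound when $r\neq0$: the exact positions must all belong to the same column.

### 3.4. Comparison of the backward errors.

We now drop the rank assumption. Following Olver [13], we measure relative perturbations by
$$d(C,C')=\inf\big\{\max_{i,j}|u_{ij}|:\ C'=C_U\big\},$$
with $\inf\emptyset=\infty$. This distance satisfies the triangle inequality, and it agrees to first order with the componentwise relative norm. The backward error of $\hat x\in\mathbb R^n$ with exact entries in $F$ is
$$\omega_F(C,\hat x)=\inf\big\{d(C,C'):\ c'_{ij}=c_{ij}\text{ for }(i,j)\in F,\ \hat x\text{ is a least squares solution for }C'\big\},$$
and we write $\omega=\omega_\emptyset$. By compactness, these infima are attained when they are finite.

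**Theorem 4.** *Let $F$ be a nonempty set of positions. If $F$ is contained in one column, then for all $C$ and $\hat x$,*
$$\omega(C,\hat x)\le\omega_F(C,\hat x)\le2\min\{|F|,n+1,3\}\;\omega(C,\hat x).$$
*When $m>n$, this constant cannot be reduced, and no finite constant is valid if $F$ is not contained in one column.*

*Proof:* The first inequality is clear. For the second, we may assume that $\delta=\omega(C,\hat x)$ is finite. Then $\hat x$ is a least squares solution for some $C_W$ with $|w_{ij}|\le\delta$. We apply Theorem 2 to $C_W$ and $\hat x$, with $\sigma_{ij}=-w_{ij}$ on $F$. This gives $U$ such that $\hat x$ is a least squares solution for $C_{W+U}$. The matrix $W+U$ vanishes on $F$, and its other entries are at most $\mu\delta$ in absolute value. Hence $\omega_F(C,\hat x)\le\mu\delta$.

Suppose now that $m>n$, that $F$ is any nonempty set, and that $\omega_F\le\lambda\omega$ holds for all data with some finite $\lambda$. Let $A$ have full column rank, let $L\in\mathbb R^n$, and set $x=A^\dagger b$ and $H=H(C,x,(A^TA)^{-1}L)$. For small $\delta>0$, let $\hat x$ be the solution for $C_U$, where $u_{ij}=\delta\operatorname{sign}(h_{ij})$. Then $\omega(C,\hat x)\le\delta$ and, as in the proof of Proposition 2,
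$$L^T(\hat x-x)=\delta K+O(\delta^2).$$
By assumption, $\hat x$ is also a least squares solution for some $C'=[A',b']$ that agrees with $C$ on $F$ and satisfies $d(C,C')\le\lambda\delta$. For small $\delta$ the matrix $A'$ has full column rank, so that
$$L^T(\hat x-x)=g(C')-g(C)\le\lambda\delta K_F+O(\delta^2).$$
Letting $\delta\to0$, we obtain $K\le\lambda K_F$. The problems used in the proof of Theorem 3 all have $L\in\mathbb R^n$, so $F$ must be contained in one column and $\lambda\ge\mu$. ∎

**Remark 2.** In the usual notation, suppose that $\hat x$ is a least squares solution for $(A+\Delta A,b+\Delta b)$, where $|\Delta A|\le\varepsilon|A|$, $|\Delta b|\le\varepsilon|b|$ and $\varepsilon<1$. Then $\omega\le-\log(1-\varepsilon)$. By Theorem 4, $\hat x$ is also a least squares solution for some $(A+E,b)$ with
$$|E|\le\big((1-\varepsilon)^{-6}-1\big)|A|=\big(6\varepsilon+O(\varepsilon^2)\big)|A|,$$
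where the second order term does not depend on the data. A componentwise backward stable algorithm for the LLSP therefore remains so if we require $b$ to be unperturbed. The same holds with any one column of $A$ in place of $b$.

**Remark 3.** The inequalities of Theorem 4 also hold when $\|Ax-b\|_2$ is minimized subject to fixed bounds on the components of $x$, as in nonnegative least squares. Indeed, the optimality of a given feasible $\hat x$ depends only on the signs of the components of $A^T(b-A\hat x)$, and Theorem 2 preserves these signs.

## 4. Conclusion.

For real overdetermined least squares problems under componentwise relative perturbations, we determined the largest effect that a given set of exact entries can have. Entries taken from one column of $[A,b]$ change the condition numbers of a full rank problem by a factor of at most 2, 4 or 6, according to their number and to the number of unknowns, and each of these constants is optimal. Two entries taken from different columns can already make a linear functional of the solution insensitive to first order. By duality, the inequality behind these bounds extends to finite perturbations and to matrices of any rank, and it gives the same optimal constants for the logarithmic componentwise backward error.
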